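# The Minimax Transient of Adaptive Minimum Variance Control Is Quasi-Polynomial in the System Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive minimum variance controllers have logarithmic regret in the long run, but they can perform very poorly while starting up. We determine how much of this initial cost is unavoidable. Consider a possibly unstable auto-regressive system with exogenous inputs (ARX) of order $n$, with auto-regressive coefficients bounded by $\alpha\ge1$ and a well-conditioned minimum phase input polynomial. Existing finite-time guarantees are exponential in $n$. We show that the minimax start-up regret is $(n\alpha)^{\Theta(\log n/\log\log n)}$, and that for large $\alpha$ it is $\alpha^{(2+o(1))\log n/\log\log n}$. The upper bound is attained by a controller, called PLACE, that probes in closed loop with a short ladder of growing pulses. For bounded noise, its further regret is logarithmic, with a coefficient arbitrarily close to that of Lai and Wei. The lower bound holds for every randomized controller, even with white Gaussian noise and known input coefficients. In particular, no self-tuning regulator has a transient that is polynomial in the order.

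## 1 Introduction

An adaptive controller must operate a system before it has learned it. The classical theory describes what happens eventually. It says much less about how large the signals become in the meantime. We study this question for the ARX system

$$
y_t=a_1y_{t-1}+\dots+a_py_{t-p}+b_1u_{t-1}+\dots+b_qu_{t-q}+w_t,\qquad t\ge0, \tag{1}
$$

with output $y_t$, input $u_t$ and noise $w_t$. If the coefficients are known, the minimum variance (MV) controller achieves $y_t=w_t$. An adaptive controller is therefore judged by its regret

$$
\mathcal R_T=\sum_{t=1}^T(y_t-w_t)^2 .
$$

Åström and Wittenmark [1] proposed applying the MV law to estimated coefficients, which is the certainty equivalence (CE) approach. Stability and optimality of such regulators were established in [2, 3]. Lai [4] and Lai and Wei [5] identified $\sigma^2(p+q-1)\log T$ as the asymptotically efficient regret, where $\sigma^2$ is the noise variance.

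Singh, Mete, Kar and Kumar [6] observed in simulations that the first steps can cost far more than this logarithmic term. They designed the PIECE algorithm to improve the transient, and proved the first finite-time regret bound for the problem. The size of the unavoidable transient remained unknown. The warm-up period in their analysis is exponential in $p$. Moreover, they assume that the system is open-loop stable, or that a stabilizing controller is given. On an unstable system, an open-loop warm-up of $p+q$ steps can already produce exponentially large outputs.

Is an exponential transient necessary, or can it be made polynomial? We show that neither is the case.

### 1.1 Our contributions

Let $n=\max(p,q)$, let $|a_j|\le\alpha$, and put

$$
\Lambda_n=\frac{\log n}{\log\log n}.
$$

Let $\kappa$ bound the gains of the input polynomial and of its inverse.

1. **Upper bound (Theorem 4.1).** Without open-loop stability, PLACE keeps all signals within a factor $(n\alpha\kappa)^{O(\Lambda_n)}$ of the noise bound, for every bounded disturbance. For bounded martingale noise, its regret is a start-up cost of the same form plus nearly $\sigma^2(p+q-1)\log T$. No coprimeness or excitation condition is needed.
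2. **Lower bound (Theorem 4.2).** Every controller incurs regret at least $(\alpha n^{1/4})^{(2-o(1))\Lambda_n}$ within $n$ steps on some system. The hard systems simply have independent Gaussian coefficients.
3. **The minimax transient (Theorem 4.3).** When $\kappa$ is polynomial in $n\alpha$, the two exponents agree up to a constant factor. For large $\alpha$ the constants agree too.

If the system is known to be stable with a given margin, the start-up cost is polynomial (Proposition 4.4). The quasi-polynomial cost is therefore the price of open-loop instability.

### 1.2 Related Work

The closest work is [6]. Recent papers treat the asymptotics of the least-squares regulator with unknown input gain [7] and piecewise-stationary systems [8]. Transient bounds for particular adaptive schemes appear in [9].

For first-order systems, the optimal gain was studied by Megretski and Rantzer [10], and Ho [11] found the exact minimax peak. Ho conjectures growth like $\alpha^n$ for an unknown $n\times n$ state matrix with entries bounded by $\alpha$. For a scalar auto-regression of order $n$, we find the exponent $(1+o(1))\Lambda_n$.

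For state-space models, Chen and Hazan [12] proved exponential upper and lower bounds on the start-up cost; see also [13]. Their hard systems have many inputs and do not give a lower bound for (1). The bounds of [14, 15] are exponential in the number of unstable modes. In our class that number can be $n/2$ even when $\alpha=1$, as $a_{n/2}=a_n=1$ shows. The method of [16] allows partial observations but uses multiple trajectories. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for the class considered here.

Several ingredients are borrowed.

- Controlling with a model consistent with the data is the classical set-membership approach; see [11, 17].
- Geometrically growing probes are used in open loop in [12, 13].
- Our second phase combines the recursion of [5, 6] with the projection of the online Newton step [18].
- Lemma C.1 is a Bayesian reading of a shift identity from fast least-squares filtering [19].
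- Lemma C.4 is in the spirit of the entropy versions of Bode's integral [20].

The new elements are the closed-loop pulse ladder and the recursion across time scales that gives the lower bound.

### 1.3 Organization of the Paper

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and outlines their proofs, and Section 5 lists open questions. Complete proofs are in Appendices A–D.

### 1.4 Notation

We identify a sequence $f$ with the power series $\sum_{t\ge0}f_tz^t$, so $z$ is the unit delay and products are convolutions. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient sequence, and $[f]_t=\sum_{s<t}f_sz^s$. A prime denotes transposition. Logarithms are natural, $n\ge3$, and $o(1)$ refers to $n\to\infty$.

## 2 System Model

The system starts at rest, so $y_t=u_t=0$ for $t<0$. With $A=1-\sum_ja_jz^j$ and $B=\sum_jb_jz^j$, equation (1) reads

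$$
Ay=Bu+w .
$$

A controller chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and, possibly, of an independent random seed.

**Assumption 1.** For known $\alpha,\kappa\ge1$, the parameter $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)'$ lies in the set $\Theta$ defined by

$$
|a_j|\le\alpha,\qquad b_1\ne0,\qquad \|B\|_1\le\kappa,\qquad \|z/B\|_1\le\kappa .
$$

The last inequality quantifies the minimum phase condition. Nothing further is assumed about the zeros of $A$.

**Assumption 2 (Bounded noise).** $|w_t|\le W$ for all $t$, where $W>0$ is known.

**Assumption 3.** The noise is a martingale difference sequence for a filtration $\{\mathcal F_t\}$, and $\mathbb E(w_t^2\mid\mathcal F_{t-1})\le\sigma^2$.

Define

$$
\psi_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})',\qquad
\lambda(\theta)=-\frac1{b_1}(a_1,\dots,a_p,b_2,\dots,b_q)' .
$$

Then

$$
y_{t+1}=b_1\big(u_t-\lambda(\theta)'\psi_t\big)+w_{t+1}, \tag{2}
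$$

and the MV law is $u_t=\lambda(\theta)'\psi_t$.

## 3 PLACE: An Adaptive Minimum Variance Control Algorithm

PLACE stands for Pulse Ladder And Certainty Equivalence. It never opens the loop. It explores by tracking a reference that is zero except at a few widely spaced times.

***Parameters.*** Fix an integer $\ell\ge1$. The choice $\ell=1$ suffices for everything except the sharp constant. Put

$$
k=\max\{2\ell+3,\lceil(\log n)^{1/(\ell+2)}\rceil\},\qquad N=\lceil\log_k(2n)\rceil,\qquad E=16n\alpha\kappa^6,
$$

and choose any

$$
Q\ge\max\{16nk^2\kappa^4,\ E^{1/(2\ell-1)}\}. \tag{3}
$$

Let $t_i=k^i$ and $T_0=t_{N+1}-1$. Then $T_0<2nk^2$ and $Q\ge400n$.

***Estimates.*** Let $\mathcal C_t$ be the set of models $\hat\theta$, with polynomials $\hat A,\hat B$, that satisfy

$$
|\hat a_j|\le\alpha,\quad \|\hat B\|_1\le\kappa,\quad |\hat b_1|\ge1/\kappa,\quad
|(\hat Ay-\hat Bu)_s|\le W\ \ (0\le s\le t).
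$$

This is a union of two polytopes. Under Assumptions 1 and 2 it contains $\theta$.

***Exploration.*** Define the pulse heights

$$
M_0=Q^{2\ell k^{\ell+1}},\qquad M_i=M_0Q^{2(\ell+i)}\quad(1\le i\le N).
$$

The reference is $v_{t_i}=WM_i$ for $0\le i\le N$, and $v_t=0$ at all other times. The resulting bound on the peak gain will be

$$
\Gamma=Q^{2\ell k^{\ell+1}+2\ell+2N+1}. \tag{4}
$$

***Exploitation.*** At time $T_0$ the set $\mathcal L=\{\lambda(\hat\theta):\hat\theta\in\mathcal C_{T_0}\}$ is frozen. We show below that it is compact and convex. The controller then runs least squares projected onto $\mathcal L$.

> **Algorithm 1 (PLACE).**
>
> 1. For $0\le t<T_0$, pick any $\hat\theta\in\mathcal C_t$ and apply $u_t=\lambda(\hat\theta)'\psi_t+v_{t+1}/\hat b_1$.
> 2. Pick any $\hat\theta\in\mathcal C_{T_0}$. Set $\beta=\hat b_1$, $\lambda_{T_0}=\lambda(\hat\theta)$ and $V_{T_0}=QE^3\Gamma^2W^2I$.
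> 3. For $t\ge T_0$, apply $u_t=\lambda_t'\psi_t$ and set $V_{t+1}=V_t+\psi_t\psi_t'$. Let $\lambda_{t+1}$ be the projection of $\lambda_t-V_{t+1}^{-1}\psi_ty_{t+1}/\beta$ onto $\mathcal L$ in the norm $(x'V_{t+1}x)^{1/2}$.

The choices may follow any fixed measurable rule. Each step requires at most two linear programs and one convex quadratic program, of dimensions polynomial in $n$.

## 4 Regret Analysis

### 4.1 Upper Bound

**Theorem 4.1.** *Under Assumptions 1 and 2, PLACE guarantees*

$$
|y_t|\le\Gamma W,\qquad |u_t|\le E\Gamma W\qquad\text{for all }t .
$$

*If Assumption 3 also holds, then for each $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge2$,*

$$
\mathcal R_T\le\Big(1+\frac5Q\Big)\sigma^2(p+q-1)\log T+W^2\Big(3QE^5\Gamma^2+9Q\log\frac2\delta\Big). \tag{5}
$$

*For fixed $\ell$,*

$$
\Gamma=Q^{(2\ell+4+o(1))\Lambda_n},\qquad 3QE^5\Gamma^2=\Gamma^{2+o(1)} . \tag{6}
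$$

*In particular, $\ell=1$ and equality in (3) give $\Gamma=(n\alpha\kappa^6)^{(6+o(1))\Lambda_n}$.*

*Outline of Proof.* The error of a consistent model is a filter that nearly annihilates the past outputs. Suppose that one pulse dominates all other outputs after they are discounted at some rate. Then the filter must be small at every lag that has acted on that pulse for long enough. As a result, the next prediction error is at most $E$ times the height of *that* pulse, although later outputs may be much larger.

Each rung of the ladder dominates at its own discount rate. It keeps the errors small around later rungs, which lets them dominate in turn. A pulse stays useful until its discounted height reaches the noise level. Since the heights are already quasi-polynomial, successive pulse times can differ by a power of $\log n$. Only $O(\Lambda_n)$ rungs are therefore needed. Afterwards, arbitrary switching among the surviving models is stable. ∎

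### 4.2 Lower Bound

**Theorem 4.2.** *There is a sequence $\varepsilon_n\to0$ such that the following holds for all large $n$ and all $\alpha\ge1$. Consider*

$$
y_t=a_1y_{t-1}+\dots+a_ny_{t-n}+u_{t-1}+w_t \tag{7}
$$

*with i.i.d. $N(0,\sigma^2)$ noise. For every controller there is $a\in[-\alpha,\alpha]^n$ such that, with probability at least $1-\varepsilon_n$,*

$$
\min\Big\{\max_{t\le n}|y_t|,\ \sqrt{\mathcal R_n}\Big\}\ \ge\ \sigma\,(\alpha n^{1/4})^{(1-\varepsilon_n)\Lambda_n}.
$$

*The same holds, with $W$ in place of $\sigma$, for a suitable i.i.d. symmetric noise bounded by $W$.*

*Outline of Proof.* Give $a$ a Gaussian prior, and let $\Delta_t$ be the conditional variance of $y_t$ given the past. No choice of $u_{t-1}$ can reduce this variance.

We compare $\Delta_t$ with the geometric mean of $|y(z)|$ on a circle inside the unit disk. Unless the output is already huge, a counting argument shows that no feedback can push this mean much below $\sqrt{\tau\Delta_\tau}$. The shift structure of the regressors then gives $\sqrt{\Delta_t}\gtrsim\alpha\sqrt{\tau\Delta_\tau}$, up to lower-order factors, when $t$ is slightly larger than $\tau\log n$. This step can be repeated $(1-o(1))\Lambda_n$ times before time $n$. ∎

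### 4.3 The Minimax Transient

Let $p=n$ and $1\le q\le n$. Define the minimax peak gain over deterministic controllers, and the minimax median regret under i.i.d. $N(0,\sigma^2)$ noise over all controllers, by

$$
\Gamma^\star=\inf\ \sup_{\theta\in\Theta}\ \sup_{|w_t|\le1}\ \sup_t|y_t|,
\qquad
\mathcal R_T^\star=\inf\ \sup_{\theta\in\Theta}\ \operatorname{median}(\mathcal R_T).
$$

**Theorem 4.3.** *Let $n\to\infty$, with $\alpha,\kappa,T$ depending on $n$ and $n\le T\le e^n$.*

*(i) If $\kappa\le(n\alpha)^{O(1)}$, then both $\Gamma^\star$ and $\mathcal R_T^\star/\sigma^2$ are $(n\alpha)^{\Theta(\Lambda_n)}$.*

*(ii) If $\log\alpha/\log(n\kappa)\to\infty$, then*

$$
\Gamma^\star=\alpha^{(1+o(1))\Lambda_n},\qquad \mathcal R_T^\star=\sigma^2\alpha^{(2+o(1))\Lambda_n}.
$$

Under a quantitative form of the stability assumption of [6], one pulse suffices.

**Proposition 4.4.** *Suppose also that $\|1/A\|_1\le\kappa$, and take any $Q\ge400n$. Set $T_0=2n$ and $\Gamma=16n^2\alpha\kappa^3Q$. Replace step 1 of PLACE by $u_0=8n^2\alpha\kappa QW$ and $u_t=0$ for $0<t<T_0$. Then the signal bounds of Theorem 4.1 and the regret bound (5) hold with this polynomial $\Gamma$.*

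## 5 Conclusion

The unavoidable start-up cost of self-tuning regulation is superpolynomial in the order, but far below exponential. A controller can attain it while keeping the Lai–Wei coefficient to any accuracy.

These results concern growth rates. The constants in PLACE have not been tuned for practical use, and we report no simulations. For $\alpha=\kappa=1$, we place the constant $c$ in $\Gamma^\star=n^{c\Lambda_n}$ only between $1/4-o(1)$ and $6+o(1)$. We also do not know whether regularized least squares attains the same transient without pulses.

## References

1. K. J. Åström and B. Wittenmark. On self tuning regulators. *Automatica* 9, 1973.
2. G. C. Goodwin, P. J. Ramadge and P. E. Caines. Discrete time stochastic adaptive control. *SIAM J. Control Optim.* 19, 1981.
3. L. Guo and H.-F. Chen. The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Trans. Automat. Control* 36, 1991.
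4. T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.* 7, 1986.
5. T. L. Lai and C.-Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.* 25, 1987.
6. R. Singh, A. Mete, A. Kar and P. R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023.
7. Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.
8. A. Ch. Madhusudanarao and R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.
9. Z. Zang and R. R. Bitmead. Transient bounds for adaptive control systems. *IEEE Trans. Automat. Control* 39, 1994.
10. A. Megretski and A. Rantzer. Lower and upper bounds for optimal $\ell_2$ gain nonlinear robust control of first order linear system. Report 41, Institut Mittag-Leffler, 2002/2003.
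11. D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
12. X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
13. X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
14. Y. Hu, A. Wierman and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.
15. Z. Zhang, Y. Nakahira and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234, 2024.
16. Z. Zhang, Y. Nakahira and G. Qu. Stabilizing linear systems under partial observability: sample complexity and fundamental limits. arXiv:2503.16756, 2025.
17. D. Ho, H. Le, J. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.
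18. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
19. J. M. Cioffi and T. Kailath. Fast, recursive-least-squares transversal filters for adaptive filtering. *IEEE Trans. Acoust. Speech Signal Process.* 32, 1984.
20. N. C. Martins and M. A. Dahleh. Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Trans. Automat. Control* 53, 2008.
21. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix A. Analysis of the Exploration Phase

In Appendices A and B we rescale the signals so that $W=1$.

### A.1 The mismatch filter

For a model $\hat\theta\in\mathcal C_0$, define

$$
H=\hat B/B=(\hat B/z)(z/B),\qquad D=\hat A-AH .
$$

We have $\|H\|_1\le\kappa^2$ and $\|A\|_1,\|\hat A\|_1\le2n\alpha$. Hence

$$
\|D\|_1\le K:=4n\alpha\kappa^2 .
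$$

Note that $E=4\kappa^4K$. Since $Bu=Ay-w$,

$$
\hat Ay-\hat Bu=Dy+Hw . \tag{8}
$$

Every $\hat\theta\in\mathcal C_{t-1}$ therefore satisfies

$$
|(Dy)_s|\le2\kappa^2\qquad(0\le s<t). \tag{9}
$$

Now let $1\le t\le T_0$, and let $\hat\theta$ be the model used at time $t-1$. The choice of $u_{t-1}$ gives $(\hat Ay-\hat Bu)_t=y_t-v_t$. Also $D_0=1-\hat b_1/b_1$. Solving the $t$-th coefficient of (8) for $y_t$, with $g_t=b_1/\hat b_1$, gives

$$
y_t=g_tv_t+e_t,\qquad \kappa^{-2}\le|g_t|\le\kappa^2,\qquad
|e_t|\le\kappa^2\sum_{s<t}|D_{t-s}y_s|+\kappa^4 . \tag{10}
$$

In particular, since $|y_0|\le1$,

$$
|e_1|\le E\le M_0/Q . \tag{11}
$$

### A.2 A dominant pulse controls the prediction error

**Lemma A.1.** *Let $\hat\theta\in\mathcal C_{t-1}$, $0\le\tau<t$ and $0<r<1$. Suppose that*

$$
\sum_{s<t,\ s\ne\tau}|y_s|r^{s-\tau}\le\tfrac12|y_\tau|,\qquad |y_\tau|r^{t-\tau}\ge1 . \tag{12}
$$

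*Then $|D_j|\le Kr^{t-\tau-j}$ for all $j\ge0$, and $\sum_{s<t}|D_{t-s}y_s|\le\frac32K|y_\tau|$.*

*Proof.* Let $m=\max_j|D_j|r^j$, and let $j$ attain the maximum. If $j\ge t-\tau$, then $m\le Kr^{t-\tau}$. Otherwise (9) applies at time $j+\tau$, and gives

$$
|D_j||y_\tau|\le2\kappa^2+\sum_{s\le j+\tau,\ s\ne\tau}|D_{j+\tau-s}||y_s|
\le2\kappa^2+\tfrac12mr^{-j}|y_\tau| .
$$

Multiplying by $r^j$ yields $m\le4\kappa^2/|y_\tau|\le Kr^{t-\tau}$. This proves the first claim.

The first claim gives $|D_{t-s}|\le Kr^{s-\tau}$, so the second follows from (12). ∎

### A.3 Every rung is dominant

Put $U_j=M_0Q^{2(\ell+j)}$ for $j\ge0$. Thus $U_j=M_j$ for $1\le j\le N$. We shall prove that, for $1\le s\le T_0$,

$$
|e_s|\le U_j/Q\qquad\text{whenever }t_j\le s<t_{j+1}. \tag{13}
$$

The discount rates of the rungs are

$$
r_0=Q^{-2\ell},\qquad r_i=Q^{-1/t_i}\quad(i\ge1).
$$

**Lemma A.2.** *Let $t\le T_0+1$, and suppose that (13) holds for all $1\le s<t$. If $t_i<t\le k^{\ell+1}t_i$, then $|y_{t_i}|\le2\kappa^2M_i$, and (12) holds with $\tau=t_i$ and $r=r_i$.*

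*Proof.* By (11) and (13), $|e_{t_i}|\le M_i/Q$. Hence (10) gives

$$
\frac{M_i}{2\kappa^2}\le|y_{t_i}|\le2\kappa^2M_i .
$$

It also gives $|y_s|\le2\kappa^2U_j$ whenever $s<t$ and $s<t_{j+1}$. We claim that

$$
|y_s|r_i^{s-t_i}\le2\kappa^2M_i/Q\qquad(s<t,\ s\ne t_i). \tag{14}
$$

We use the inequality $k^c\ge2c+2$, valid for integers $c\ge1$.

First let $i\ge1$.

- If $s<t_i$, then $|y_s|\le2\kappa^2M_i/Q^2$ and $r_i^{s-t_i}\le Q$.
- If $t_i<s<t_{i+1}$, then $|y_s|=|e_s|\le M_i/Q$.
- If $t_{i+c}\le s<t_{i+c+1}$ with $c\ge1$, the left side of (14) is at most $2\kappa^2M_iQ^{2c-(k^c-1)}$. The exponent is at most $-1$.

Now let $i=0$, so that $t_i=1$.

- If $s=0$, the left side is at most $Q^{2\ell}\le M_0/Q$.
- If $1<s<k$, it is at most $r_0U_0/Q=M_0/Q$.
- If $t_c\le s<t_{c+1}$ with $c\ge1$, it is at most $2\kappa^2M_0Q^{2c-2\ell(k^c-2)}$. The exponent is again at most $-1$.

This proves (14). The sum in (12) has at most $2nk^2$ terms. By (3), it is therefore at most

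$$
\frac{4nk^2\kappa^2M_i}{Q}\le\frac{M_i}{4\kappa^2}\le\frac{|y_{t_i}|}2 .
$$

Finally, $t\le k^{\ell+1}t_i$ implies $r_i^{t-t_i}\ge Q^{-2\ell(k^{\ell+1}-1)}=Q^{2\ell}/M_0$ for every $i$. Thus $|y_{t_i}|r_i^{t-t_i}\ge Q^{2\ell}/(2\kappa^2)\ge1$. ∎

**Proposition A.3.** *We have $|y_t|\le\Gamma$ for $t\le T_0$. Moreover, every model in $\mathcal C_{T_0}$ satisfies $\|D\|_1\le1/Q$.*

*Proof.* We prove (13) by induction on time, starting from (11). Let $2\le t\le T_0$ and $t_j\le t<t_{j+1}$. Put $i=\max(j-\ell,0)$, so that $t_i<t\le k^{\ell+1}t_i$. Lemmas A.1 and A.2, together with (10), give

$$
|e_t|\le3\kappa^4KM_i+\kappa^4\le EM_i\le Q^{2\ell-1}M_i\le U_j/Q .
$$

The last step uses $M_i\le M_0Q^{2j}$. This proves (13). Hence $|y_t|\le2\kappa^2U_N\le QU_N=\Gamma$ for $t\le T_0$.

Next take any model in $\mathcal C_{T_0}$, and apply the two lemmas with $t=t_{N+1}$ and $i=N$. Since $t_N\ge2n$,

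$$
|D_j|\le KQ^{2-k}\qquad(0\le j\le2n).
$$

The series $DB=\hat AB-A\hat B$ is a polynomial of degree at most $2n$, and $B$ has no constant term. So $\|DB\|_1\le\kappa\sum_{j<2n}|D_j|$. Writing $D=(DB/z)(z/B)$, we obtain

$$
\|D\|_1\le2n\kappa^2KQ^{2-k}\le Q^{2\ell+2-k}\le1/Q ,
$$

because $2n\kappa^2\le Q$, $K\le Q^{2\ell-1}$ and $k\ge2\ell+3$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Bounds on $y_t$ and $u_t$

Every model in $\mathcal C_{T_0}$ satisfies

$$
|1-\hat b_1/b_1|=|D_0|\le1/Q . \tag{15}
$$

In particular, $\hat b_1$ has constant sign on $\mathcal C_{T_0}$, which is therefore a single polytope. Its perspective image $\mathcal L$ is compact and convex, and contains $\lambda(\theta)$. It can be described by linear inequalities, after adding $1/\hat b_1$ and slack variables.

For $t>T_0$, the input $u_{t-1}$ makes the prediction of some model in $\mathcal C_{T_0}$ equal to zero. By (8), $y_t=(Dy+Hw)_t$ for that model, so

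$$
|y_t|\le Q^{-1}\max_{s\le t}|y_s|+\kappa^2 .
$$

If $t$ were the first time with $|y_t|>\Gamma$, this would give $|y_t|\le2\kappa^2\le\Gamma$, a contradiction. Hence $|y_t|\le\Gamma$ for all $t$.

The identity $zu=(z/B)(Ay-w)$ now gives $|u_t|\le\kappa(2n\alpha\Gamma+1)\le E\Gamma$. Consequently

$$
\|\psi_t\|_2^2\le2nE^2\Gamma^2\le E^3\Gamma^2 . \tag{16}
$$

### B.2 Bounding the cumulative regret

Since $T_0\le Q/8$, the regret up to time $T_0$ is at most $T_0(\Gamma+1)^2\le Q\Gamma^2$.

For $t\ge T_0$, put

$$
\xi_t=\lambda_t-\lambda(\theta),\quad m_t=b_1\xi_t'\psi_t,\quad h_t=\psi_t'V_{t+1}^{-1}\psi_t,\quad Z_t=\beta^2\xi_t'V_t\xi_t,\quad \rho=\beta/b_1 .
$$

All of these are $\mathcal F_t$-measurable. By (2), $y_{t+1}=m_t+w_{t+1}$. By (15) and (16), $|\rho-1|\le1/Q$ and $0\le h_t\le1/Q$.

Projection onto $\mathcal L$ does not increase the distance to $\lambda(\theta)$. Therefore

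$$
\begin{aligned}
Z_{t+1}&\le Z_t+\rho^2m_t^2-2\rho m_ty_{t+1}+h_ty_{t+1}^2\\
&=Z_t-(2\rho-\rho^2-h_t)m_t^2+c_tw_{t+1}+h_tw_{t+1}^2 ,
\end{aligned}
$$

where $c_t=-2(\rho-h_t)m_t$. Here $2\rho-\rho^2-h_t\ge1-2/Q$ and $c_t^2\le16m_t^2$.

Let all sums run over $T_0\le t<T$, and put $S=\sum m_t^2$. Then

$$
(1-2/Q)S\le Z_{T_0}+\sum c_tw_{t+1}+\sum h_tw_{t+1}^2 . \tag{17}
$$

We bound the three terms in turn.

*The initial term.* Every element of $\mathcal L$ has norm at most $\kappa(n\alpha+\kappa)$, and $|\beta|\le\kappa$. So $\|\beta\xi_{T_0}\|_2\le E$, and $Z_{T_0}\le QE^5\Gamma^2$.

*The cross term.* By Hoeffding's lemma, $\exp(x\sum c_tw_{t+1}-\frac12x^2\sum c_t^2)$ is a supermartingale in $T$. Take $x=1/(8Q)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/2$, for all $T$,

$$
\sum c_tw_{t+1}\le S/Q+8Q\log(2/\delta).
$$

*The variance term.* We have $e^x\le1+(1+1/Q)x$ for $0\le x\le1/Q$. Hence $\exp(\sum h_tw_{t+1}^2-(1+1/Q)\sigma^2\sum h_t)$ is also a supermartingale. With probability at least $1-\delta/2$, for all $T$,

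$$
\sum h_tw_{t+1}^2\le(1+1/Q)\sigma^2\sum h_t+\log(2/\delta).
$$

Moreover, $h_t=1-\det V_t/\det V_{t+1}\le\log(\det V_{t+1}/\det V_t)$. By (16), for $T\ge2$,

$$
\sum h_t\le(p+q-1)\log(1+T/Q)\le(p+q-1)\log T .
$$

Substituting these bounds into (17) gives

$$
(1-3/Q)S\le QE^5\Gamma^2+(1+1/Q)\sigma^2(p+q-1)\log T+(8Q+1)\log(2/\delta).
$$

Divide by $1-3/Q$, use $Q\ge400$, and add the regret up to time $T_0$. This yields (5).

Finally, for fixed $\ell$ we have $k^{\ell+1}=o(\Lambda_n)$ and $N=(\ell+2+o(1))\Lambda_n$. Together with (4) and $E\le Q^{2\ell-1}$, this gives (6). ∎

## Appendix C. Proof of Theorem 4.2

Rescale so that $\sigma=1$. In (7), let $a_1,\dots,a_n$ be i.i.d. $N(0,\nu^2)$ with

$$
\nu=\alpha/\log n,
$$

independent of the noise and of the controller's seed. Let $\mathcal G_t$ be generated by the seed and $y_0,\dots,y_t$. In this appendix $y(z)$ denotes the polynomial $\sum_{t=0}^ny_tz^t$.

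### C.1 The conditional variance

**Lemma C.1.** *For $1\le t\le n$, the law of $y_t$ given $\mathcal G_{t-1}$ is Gaussian with variance*

$$
\Delta_t=\min\big\{\|f\|_2^2+\nu^2\|[fy]_t\|_2^2:\ f_0=1,\ \deg f<t\big\}. \tag{18}
$$

*In particular, $1\le\Delta_1\le\dots\le\Delta_n$.*

*Proof.* Let $\phi_s=(y_{s-1},\dots,y_0,0,\dots,0)'\in\mathbb R^n$. Then $y_s-u_{s-1}=a'\phi_s+w_s$, where $u_{s-1}$ and $\phi_s$ are $\mathcal G_{s-1}$-measurable. By Bayes' formula, $a$ given $\mathcal G_{t-1}$ is Gaussian with covariance $\Sigma=(\nu^{-2}I+\sum_{s<t}\phi_s\phi_s')^{-1}$. So $y_t$ is conditionally Gaussian with variance

$$
1+\phi_t'\Sigma\phi_t=\frac{\det(I+\nu^2\sum_{s\le t}\phi_s\phi_s')}{\det(I+\nu^2\sum_{s<t}\phi_s\phi_s')}=\frac{\det G_t}{\det G_{t-1}} .
$$

Here $G_t=I+\nu^2X_t'X_t$, where $X_t$ is the $t\times t$ lower triangular Toeplitz matrix with first column $(y_0,\dots,y_{t-1})'$, and $\det G_0=1$.

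Deleting the *first* row and column of $G_t$ leaves $G_{t-1}$. The ratio is therefore a Schur complement, equal to $\min\{f'G_tf:f_0=1\}$. Since $X_tf$ is the coefficient vector of $[fy]_t$, this is (18).

Monotonicity follows by truncating a minimizer. ∎

For $0<r<1$, define the geometric mean

$$
\mu(r)=\exp\int_0^{2\pi}\log|y(re^{i\omega})|\,\frac{d\omega}{2\pi}.
$$

Fix $Y\ge e$, put $h=\log Y$, and let $\mathcal E$ be the event

$$
\|y\|_1\le Y,\qquad |y_0|\ge1/Y . \tag{19}
$$

**Lemma C.2.** *On $\mathcal E$, we have $\mu(r)\le\sqrt{\Delta_t}\,(\nu^{-1}+r^tY)$ for $1\le t\le n$.*

*Proof.* Let $f$ attain (18). By Jensen's formula, the geometric mean of $|f|$ on $|z|=r$ is at least $|f_0|=1$. So $\mu(r)$ is at most the geometric mean of $|fy|$ on that circle, and hence at most its quadratic mean. By Parseval's identity,

$$
\mu(r)\le\|[fy]_t\|_2+r^t\|fy\|_2\le\sqrt{\Delta_t}/\nu+r^t\|f\|_2\|y\|_1 .
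$$

It remains to use $\|f\|_2\le\sqrt{\Delta_t}$. ∎

### C.2 Feedback cannot make the geometric mean small

A signal with a small geometric mean is made small by some causal filter with leading coefficient $1$. That filter depends on the whole signal, including its future. The next lemma shows that it can be taken from a short list fixed in advance.

**Lemma C.3.** *Fix an integer $\tau\ge1$ and $r\in(0,1)$. There is a set $\mathcal N$ of at most $(150h)^{26\tau}$ real power series $g$ with $g_0=1$, such that every real polynomial $y$ satisfying (19) has some $g\in\mathcal N$ with*

$$
\|[gy]_{2\tau}\|_2\le e^2r^{-2\tau}\mu(r).
$$

*Proof.* Norms on the circle are taken with respect to $d\omega/2\pi$.

*Step 1: the list.* Let $\mathcal T$ be the set of real polynomials $P(\omega)=\sum_{j=1}^{4\tau}P_j\cos j\omega$ with $\|P\|_{L^1}\le12h$. Let $\omega_1,\dots,\omega_m$ be $m=26\tau$ equally spaced points on the circle.

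Bernstein's inequality [21, Ch. X] states that a trigonometric polynomial $P$ of degree at most $4\tau$ satisfies $\|dP/d\omega\|\le4\tau\|P\|$, both in $L^1$ and in $L^\infty$. Comparing $P(\omega_l)$ with the values of $P$ on the arc of length $2\pi/m$ centred at $\omega_l$ gives

$$
\sum_l|P(\omega_l)|\le(m+8\pi\tau)\|P\|_{L^1}\le2m\|P\|_{L^1},
$$

$$
\|P\|_{L^\infty}\le\max_l|P(\omega_l)|+\frac{4\pi\tau}{m}\|P\|_{L^\infty}.
$$

The second inequality implies $\|P\|_{L^\infty}\le2\max_l|P(\omega_l)|$.

For $P\in\mathcal T$, the integer vector $(\lfloor P(\omega_l)\rfloor)_l$ thus has $\ell_1$ norm at most $25mh$. The number of such vectors is at most

$$
2^m\binom{\lfloor25mh\rfloor+m}{m}\le(52eh)^m\le(150h)^m .
$$

For each vector that occurs, choose one representative $\hat P\in\mathcal T$. Every $P\in\mathcal T$ satisfies $\|P-\hat P\|_{L^\infty}\le2$ for its representative. Let $\mathcal N$ consist of the series

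$$
g(z)=\exp\Big(-\sum_j\hat P_j\,(z/r)^j\Big).
$$

*Step 2: factorization.* Given $y$, put $x(z)=y(rz)$ and $\mu=\mu(r)$. With $\zeta$ running over the zeros of $x$, define

$$
O(z)=\mu\prod_{|\zeta|\ge1}(1-z/\zeta)\prod_{|\zeta|<1}(1-\bar\zeta z).
$$

Jensen's formula gives $\mu=|y_0|\prod_{|\zeta|<1}|\zeta|^{-1}\ge1/Y$. Hence $x=\Phi O$, where $\Phi$ is analytic on the closed unit disk and has modulus $1$ on the circle.

Write $\log(O/\mu)=\sum_{j\ge1}c_jz^j$. The $c_j$ are real, and

$$
F(\omega)=\log\big(|x(e^{i\omega})|/\mu\big)
$$

has Fourier series $\sum_{j\ge1}c_j\cos j\omega$. Since $F$ has mean zero and $F\le2h$, we have $\|F\|_{L^1}\le4h$.

*Step 3: choice of the filter.* Let $F^{(L)}$ be the Fejér mean of $F$, with multipliers $\max(1-j/L,0)$. Put $P=2F^{(4\tau)}-F^{(2\tau)}$. Fejér means do not increase the $L^1$ norm, so $P\in\mathcal T$. Also $P_j=c_j$ for $j\le2\tau$.

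Let $g$ correspond to the representative $\hat P$ of $P$. Then

$$
g(rz)\,y(rz)\equiv\mu\,\Phi(z)\exp\Big(\sum_j(P_j-\hat P_j)z^j\Big)\pmod{z^{2\tau}} .
$$

The right side has modulus at most $e^2\mu$ on the unit circle. By Parseval's identity, $\sum_{t<2\tau}(gy)_t^2r^{2t}\le e^4\mu^2$. The claim follows. ∎

**Lemma C.4.** *Fix $r\in(0,1)$ and $1\le\tau\le n/2$. Outside an event of probability at most $e^{-\tau}$, we have on $\mathcal E$*

$$
\mu(r)\ge e^{-7/2}(150h)^{-26}\,r^{2\tau}\sqrt{\tau\Delta_\tau}.
$$

*Proof.* Condition on $\mathcal G_{\tau-1}$, which determines $\Delta_\tau$. By Lemma C.1, the vector $(y_\tau,\dots,y_{2\tau-1})$ has a conditional density bounded by $(2\pi\Delta_\tau)^{-\tau/2}$.

Fix $g\in\mathcal N$. The vector $((gy)_\tau,\dots,(gy)_{2\tau-1})$ is the image of the previous one under an affine triangular map with unit diagonal. Its density therefore obeys the same bound. A ball of radius $R$ in $\mathbb R^\tau$ has volume at most $(2\pi eR^2/\tau)^{\tau/2}$. So, for every $\eta>0$,

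$$
\mathbb P\big(\|[gy]_{2\tau}\|_2\le\eta\sqrt{\tau\Delta_\tau}\big)\le(\sqrt e\,\eta)^\tau .
$$

Take $\eta=e^{-3/2}(150h)^{-26}$. The union of these events over $g\in\mathcal N$ then has probability at most $e^{-\tau}$. Outside the union, Lemma C.3 gives the claim. ∎

### C.3 Recursion across time scales

Set

$$
Y=(n\alpha)^{\log n},\qquad \chi=\lceil\log n\cdot\log\log n\rceil,\qquad J=\lfloor\log_\chi n\rfloor=(1-o(1))\Lambda_n .
$$

All $o(1)$ terms below are uniform in $\alpha\ge1$ and in the controller.

For $\tau=\chi^i$ with $1\le i<J$, choose $r=Y^{-2/(\chi\tau)}$. Since $\nu\le Y$, Lemma C.2 with $t=\chi\tau$ gives $\mu(r)\le2\sqrt{\Delta_{\chi\tau}}/\nu$ on $\mathcal E$. Combine this with Lemma C.4. Outside an event of probability at most $\sum_{i\ge1}e^{-\chi^i}=o(1)$, we have on $\mathcal E$, for all these $\tau$,

$$
\sqrt{\Delta_{\chi\tau}}\ \ge\ \frac{\alpha\sqrt\tau}{\Omega}\sqrt{\Delta_\tau},
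\qquad \Omega=2e^{7/2}(150h)^{26}\,Y^{4/\chi}\log n . \tag{20}
$$

Here $h\le\log^2(n\alpha)$ and $Y^{4/\chi}\le(n\alpha)^{4/\log\log n}$, so $\Omega=(n\alpha)^{o(1)}$.

Multiply the inequalities (20), and use $\Delta_\chi\ge1$ and $\Delta_n\ge\Delta_{\chi^J}$. This gives

$$
\log\sqrt{\Delta_n}\ \ge\ (J-1)\log\frac\alpha\Omega+\frac{J(J-1)}4\log\chi
\ =\ (1-o(1))\,\Lambda_n\log(\alpha n^{1/4}). \tag{21}
$$

### C.4 Completion of the proof

Each of the following events has probability $1-o(1)$:

$$
|y_0|\ge1/Y,\qquad |y_n|\ge\sqrt{\Delta_n}/n,\qquad \max_{t\le n}|w_t|\le\log n,\qquad \max_j|a_j|\le\alpha .
$$

The first holds because $y_0=w_0$, and the second by Lemma C.1. The last two follow from Gaussian tail bounds.

Work on their intersection, outside the exceptional event of Section C.3. If $\|y\|_1>Y$, then $\max_{t\le n}|y_t|>Y/(n+1)$. Otherwise $\mathcal E$ holds, and (21) bounds $|y_n|$ from below. In both cases

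$$
\max_{t\le n}|y_t|\ge(\alpha n^{1/4})^{(1-o(1))\Lambda_n}.
$$

The same bound holds for $\sqrt{\mathcal R_n}$, which is at least $\max_{t\le n}|y_t|-\log n$.

These bounds hold jointly with $a\in[-\alpha,\alpha]^n$ with probability $1-o(1)$. By averaging, they hold with probability $1-o(1)$ for some fixed $a$ in that cube.

For bounded noise, condition each $w_t$ on $|w_t|\le\log n$. This changes the law of $(w_0,\dots,w_n)$ by $o(1)$ in total variation. Rescaling to the bound $W$ costs a factor $\log n$, which is absorbed in $\varepsilon_n$. ∎

## Appendix D. Proofs of Theorem 4.3 and Proposition 4.4

**Proof of Theorem 4.3.** The systems (7) with $a\in[-\alpha,\alpha]^n$ belong to $\Theta$ for every $q$ and $\kappa$. Since $\mathcal R_T\ge\mathcal R_n$, Theorem 4.2 gives all the lower bounds.

Theorem 4.1 gives $\Gamma^\star\le\Gamma$. For Gaussian noise, run PLACE with $W=3\sigma\sqrt n$, applying zero input if a step is ever undefined. Since $T\le e^n$, the event $\max_{t\le T}|w_t|\le W$ has probability $1-o(1)$. Conditionally on it, $w_0,\dots,w_T$ are independent, symmetric and bounded by $W$, with variance at most $\sigma^2$. Hence (5) with $\delta=1/4$, together with $n\le Q$, gives

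$$
\mathcal R_T^\star\le\sigma^2\Gamma^{2+o(1)} .
$$

Take equality in (3). For (i), choose $\ell=1$, so that $Q=(n\alpha)^{O(1)}$, and apply (6).

For (ii), each fixed $\ell$ gives $Q=\alpha^{(1+o(1))/(2\ell-1)}$. By (6),

$$
\frac{\log\Gamma}{\Lambda_n\log\alpha}\longrightarrow\frac{2\ell+4}{2\ell-1}.
$$

Letting $\ell\to\infty$ completes the proof. ∎

**Proof of Proposition 4.4.** Let $W=1$ and $M=8n^2\alpha\kappa Q$. Since $y=(Bu+w)/A$, we have $|y_t|\le\kappa^2M+\kappa\le\Gamma$ for $t\le2n$.

For any model in $\mathcal C_{2n}$,

$$
A(\hat Ay-\hat Bu)=DBu+\hat Aw .
$$

The polynomial $DB$ has degree at most $2n$ and no constant term. Comparing coefficients up to time $2n$ gives $M|(DB)_j|\le4n\alpha$. Hence

$$
\|D\|_1\le\kappa\cdot2n\cdot4n\alpha/M=1/Q .
$$

Both conclusions of Proposition A.3 therefore hold. The proofs of the signal bounds and of (5) in Appendix B use only these conclusions and the inequalities $\Gamma\ge2\kappa^2$, $T_0\le Q/8$ and $Q\ge400$. They apply unchanged. ∎
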